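\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{flushleft}
{\Large\textbf{Dendritic trees with analytic membrane kinetics of bounded rate can be simulated in almost linear time}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a tree of $n$ compartments that receives $m$ spikes at arbitrary moments during a time $T$. Every compartment may carry non-linear channels and synapses, provided that their kinetics are analytic and of bounded rate near a fixed range of states. We prove that, as long as the computed state stays in this range, the model can be integrated online with residual $\varepsilon$ in $(nT+m)\,2^{O(\sqrt{L\log L})}$ exact arithmetic operations. Here $L=\log(n\rho T/\varepsilon)$, and $\rho$ bounds the stiffness and the capacitance ratios of the cable. When $T$, $\rho$ and $1/\varepsilon$ are polynomial in $n$ the last factor is $n^{o(1)}$, whereas a solver that updates the tree at every spike needs $nm$ operations. If all but a bounded number of compartments carry only decaying synapses, NMDA synapses included, $nT$ can be replaced by $n+T$. We also prove that the exponent $\sqrt{L\log L}$ is optimal up to a constant factor, assuming the orthogonal vectors hypothesis in the same model of computation.
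\end{abstract}

\section{Introduction}
A cortical neuron receives spikes at thousands of synapses, spread over a dendritic tree that is itself excitable. Three features make such a cell expensive to simulate. Each spike breaks the smoothness of the solution. The axial coupling is stiff, so that the effect of a spike reaches many compartments almost at once. Finally, voltage-gated channels and NMDA receptors \citep{Jahr1990} prevent the effects of different spikes from being added.

Standard solvers advance all $n$ compartments together, at a cost $O(n)$ per step \citep{Hines1984}. A fixed-step scheme of order $k$ takes about $\varepsilon^{-1/k}$ steps per unit time to reach an accuracy $\varepsilon$, even when the input is smooth (see \citet{Reed2026} for recent schemes on branched axons). Variable-order schemes \citep{Lytton2005} take far fewer steps on smooth stretches, but they restart at every spike, so that $m$ spikes cost at least $nm$ operations. For a pyramidal cell, \citet{Magalhaes2019} found that their advantage disappears at roughly a thousand input spikes per second. Exact event-driven schemes exist for integrate-and-fire point neurons \citep{Brette2006,Brette2007}, and the iteration of \citet{Shahhosseini2026} for conductance-based networks likewise works with one voltage per neuron.

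\citet{Wybo2015} approached the problem through the Green's function (GF) of the tree. They used its transitivity property \citep{Koch1998} to reduce the $n^2$ convolutions between $n$ well chosen input locations to $O(n)$ convolutions. Their method still visits every input location in every step. They concluded that it brings no gain for cortical cells, whose inputs cover the tree, if all biophysical detail is to be kept.

In this work we show that the GF does yield an asymptotic gain for such cells. We assume that the membrane kinetics are analytic and of bounded rate, and we count exact arithmetic operations. All channels, all synapses and all spike times are retained, and the number of operations for a residual $\varepsilon$ over a time $T$ is
\begin{equation}\label{eq:intro}
(nT+m)\,2^{O(\sqrt{L\log L})},\qquad L=\lceil\log_2(n\rho T/\varepsilon)\rceil
\end{equation}
(theorem \ref{thm:main}). The stiffness $\rho$ enters only through $L$. Thus, if each compartment receives about one spike in a unit of time and $\rho$ and $1/\varepsilon$ are any fixed powers of $n$, the cost is $n^{1+o(1)}$, where a solver that restarts at every spike needs $n^2$. To our knowledge no such bound was known for active dendrites. We then show that the unusual factor in \eqref{eq:intro} belongs to the problem: under the orthogonal vectors hypothesis, its exponent can be improved by at most a constant factor (theorem \ref{thm:lower}).

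The algorithm has three ingredients. First, transitivity is applied recursively, so that compartments interact only through sums over nested subtrees. Second, on a short time window the non-linear dynamics are expanded in a formal parameter. Third, we show that the truncated expansion can be applied to an entire subtree without visiting its compartments. The third step is the main new idea.

Several tools are borrowed. The nested subtrees are those of nested dissection \citep{George1973}, and a hierarchy of voltage components was used for approximate dendritic models by \citet{Wybo2019}. Sums of exponentials from contour integrals follow \citet{Lubich2002}. We also use Carleman linearization \citep{Carleman1932} and postponed updates in trees \citep{Sleator1983}. The nested sums that we store are related to multipole moments \citep{Greengard1987} and to hierarchical database queries \citep{Berkholz2017}. The lower bound is in the spirit of the hardness results for kernel sums of \citet{Backurs2017} and \citet{Aggarwal2022}.

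\subsection*{The system of equations}
The compartments $i=1,\dots,n$ are the vertices of a tree. Each has a voltage $V_i$ and a vector $y_i\in\mathbb{R}^q$ of channel and synapse variables, with $q$ fixed:
\begin{equation}\label{eq:model}
c_i\dot V_i=\sum_{j\sim i}\gamma_{ij}(V_j-V_i)-\gamma_iV_i+c_iI_i(V_i,y_i),\qquad \dot y_i=F_i(V_i,y_i).
\end{equation}
Initially $V_i=0$, and $y_i(0)$ is given. We write the first equation as $\dot V=-AV+I$, so that the GF is $g(t)=e^{-tA}$ and $V=g*I$. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. The entries of $g$ are non-negative and $\|g(t)\|\le1$. We assume:
\begin{enumerate}
\item[\textit{(i)}] that $c_i>0$, $\gamma_{ij}=\gamma_{ji}>0$ and $\gamma_i\ge0$, and that $\rho\ge2$ bounds all ratios $c_i/c_j$ and all rates $A_{ii}$.
\item[\textit{(ii)}] that there is a closed box $\Omega\subset\mathbb{R}^{1+q}$, containing the initial states, such that each $\Phi_i=(I_i,F_i)$ is analytic with $\|\Phi_i\|\le1$ at all points of $\mathbb{C}^{1+q}$ at distance less than $1$ from $\Omega$, and is real at real points.
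\item[\textit{(iii)}] that \emph{events} $(t,i)$ are presented one by one in order of time, and that simultaneous events concern different compartments. At an event the algorithm must report $V_i(t)$ and $y_i(t)$. It then receives a vector $\Delta$, by which $y_i$ jumps. A recording is an event with $\Delta=0$. Events and jumps may depend on all earlier reports.
\end{enumerate}
Hodgkin--Huxley kinetics and the magnesium block satisfy \textit{(ii)} on any bounded range after a choice of units. The unit of time is then set by the gating rates and by the channel and synaptic conductances per unit capacitance. It does not depend on the axial conductances. By the Schwarz lemma, each $\Phi_i$ is Lipschitz on $\Omega$ with constant $2$.

An \emph{operation} is an exact arithmetic operation, comparison, complex exponential or memory access. We assume that the Taylor coefficients of $\Phi_i$ up to order $p$ at a point of $\Omega$ can be found in $p^{O(1)}$ operations, as is the case for fixed formulas built from rational functions and exponentials.

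\section{Methods}
\subsection*{Simulation in almost linear time}
Since \eqref{eq:model} may amplify errors exponentially, we first measure accuracy by the residual.

\begin{definition}
An \emph{$\varepsilon$-solution} is a real trajectory $(V,y)$, continuous apart from the prescribed jumps and with the prescribed initial values, such that $y$ is piecewise $C^1$ and
\[
\|V-g*I(V,y)\|\le\varepsilon,\qquad \|\dot y-F(V,y)\|\le\varepsilon .
\]
\end{definition}

Compartments that fall silent in the absence of input will be cheaper than the others.

\begin{definition}\label{def:syn}
Fix a constant $\tau\ge1$. A compartment is \emph{synaptic} if $y_i(0)=0$ and, on $\Omega$, $\Phi_i(V,0)=0$ and $y\cdot F_i(V,y)\le-|y|^2/\tau$, with $|\cdot|$ the Euclidean norm. All other compartments are \emph{active}, and $n_a$ denotes their number.
\end{definition}

For instance, a passive compartment with double exponential AMPA, GABA and NMDA conductances is synaptic.

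\begin{theorem}\label{thm:main}
Assume (i)--(iii), and let $T\ge1$, $0<\varepsilon\le1/2$ and $L=\lceil\log_2(n\rho T/\varepsilon)\rceil$. There is a deterministic algorithm that processes any $m$ events in $[0,T]$ in
\begin{equation}\label{eq:cost}
\bigl(n+m+(n_a+1)T\bigr)\,2^{O(\sqrt{L\log L})}
\end{equation}
operations. The values it reports lie on a single trajectory, which is an $\varepsilon$-solution for as long as the states of all its compartments stay in $\Omega$. The implied constant depends only on $q$, $\tau$ and the cost of the Taylor coefficients.
\end{theorem}

\begin{remark}\normalfont
Since $n_a\le n$, the bound \eqref{eq:intro} follows. For a cell with an active soma and synaptic dendrites, and with $T$, $\rho$ and $1/\varepsilon$ polynomial in $n$, the bound is $(n+m+T)\,n^{o(1)}$.
\end{remark}

The algorithm is constructed in the remainder of this section, and the proof is completed in \S\ref{sec:val}. We first record what the theorem says about the error itself.

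\begin{corollary}\label{cor:forward}
\textbf{Distance to the exact solution.} Suppose that the exact solution with the same events and jumps stays at distance at least $\varepsilon$ from the complement of $\Omega$. Then its values can be reported with error at most $\varepsilon$, at the cost \eqref{eq:cost} with $L+T$ in place of $L$. If $T=O(\log n)$ and $\rho,1/\varepsilon\le n^{O(1)}$, this cost is $(n+m)\,n^{o(1)}$.
\end{corollary}

\begin{proof}
The distance $e(t)$ between an $\varepsilon'$-solution and the exact solution is continuous, because their jumps agree. While both are in $\Omega$ we have $e(t)\le\varepsilon'T+2\int_0^te(s)\dd s$, and hence
\begin{equation}\label{eq:gronwall}
e(t)\le\varepsilon'Te^{2T}.
\end{equation}
With $\varepsilon'=\varepsilon e^{-2T}/(2T)$ this is at most $\varepsilon/2$, so the computed trajectory never reaches the boundary of $\Omega$.
\end{proof}

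\subsection*{A hierarchical reformulation of the Green's function}
Every non-empty forest $K$ has a vertex $s(K)$ such that the components of $K\setminus\{s(K)\}$ can be grouped into two sets $K'$, $K''$ of at most $2|K|/3$ vertices each. This standard separator can be found in linear time.

\begin{definition}
The \emph{clusters} are the non-empty sets obtained by splitting the whole tree recursively in this way. The \emph{hierarchy} is the rooted tree in which a cluster $K$ has below it the clusters among $K'$, $K''$, and a chain of auxiliary nodes that ends in a leaf labelled $s(K)$. The lengths of the chains are chosen so that all leaves have the same depth $H=O(L)$.
\end{definition}

Each node has at most three children. The clusters above leaf $i$ are exactly those that contain $i$.

\begin{lemma}\label{lem:green}
\textbf{Hierarchical form.} Let $0<\delta<1$ with $\log(1/\delta)=O(L)$. In $nL^{O(1)}$ operations one can compute $O(L^2)$ complex numbers $z_l$, and complex numbers $a_{Kli}$, $b_{Kli}$ for all clusters $K$ and $i\in K$, such that the matrix
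\begin{equation}\label{eq:gtilde}
\tilde g_{ij}(t)=\sum_{K\ni i,j}\ \sum_l a_{Kli}\,e^{z_lt}\,b_{Klj}
\end{equation}
is real and satisfies $\|\tilde g(t)-g(t)\|\le\delta$ for $0\le t\le T$.
\end{lemma}
\begin{proof}
The proof is given in appendix \S\ref{app:green}.
\end{proof}

Consequently, for any currents $J_i(t)$, the voltage $V=\tilde g*J$ is given by
\begin{equation}\label{eq:modes}
V_i=\sum_{K\ni i}\sum_la_{Kli}U_{Kl},\qquad \dot U_{Kl}=z_lU_{Kl}+\sum_{j\in K}b_{Klj}J_j,\qquad U_{Kl}(0)=0 .
\end{equation}
The next lemma will ensure that the voltage changes little in a short time, however stiff the cable is.

\begin{lemma}\label{lem:slow}
For all $t>0$, $\|\dot g(t)\|\le2L/t$.
\end{lemma}
\begin{proof}
Let $C=\operatorname{diag}(c_i)$. The matrix $C^{1/2}AC^{-1/2}$ is symmetric and positive semidefinite, so $\|e^{-zA}\|\le\sqrt{n\rho}\le2^L$ for $\Re z\ge0$. The function $\log_2\|e^{-zA}\|$ is subharmonic, and it is at most $0$ on the positive real axis. The Phragm\'en--Lindel\"of principle, applied in each of the two quadrants, bounds it by $2L|\arg z|/\pi$. On the circle $|z-t|=t/L$ we have $|\arg z|\le\pi/(2L)$, and thus $\|e^{-zA}\|\le2$. Cauchy's estimate gives the claim.
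\end{proof}

\subsection*{Advancing a subtree without visiting it}
This subsection is purely algebraic. Consider a rooted tree in which every node has at most three children and depth at most $H$.

\begin{notation}
For an integer $p\ge2$, let $\cR=\mathbb{C}[\lambda]/(\lambda^{p+1})$ be the ring of power series truncated after order $p$. Every node $K$ carries $D$ variables $x_K^1,\dots,x_K^D$ with values in $\lambda\cR$.
\end{notation}

Any product of more than $p$ variables is therefore zero. We summarize a subtree by nested sums of such products.

\begin{definition}
The \emph{moments of depth $k$} are symbols, defined for $k=H,H-1,\dots,0$ as follows. Each $x_k^\alpha$ is a moment of degree $1$. If $k<H$ and $\mu$ is a non-constant monomial in the moments of depth $k+1$, then $S_k[\mu]$ is a moment with the same degree as $\mu$. Degrees add under multiplication. The values of the moments at a node $K$ of depth $k$ are
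\[
x_k^\alpha(K)=x_K^\alpha,\qquad S_k[\mu](K)=\sum_{K'\text{ child of }K}\mu(K').
\]
\end{definition}

A monomial of degree $e$ takes values in $\lambda^e\cR$. Monomials of degree greater than $p$ can thus be discarded without error.

\begin{notation}
For $j\le k$, $\cA_{jk}$ is the ring of polynomials over $\cR$ in the moments of depths $j,\dots,k$, modulo the monomials of degree greater than $p$. Its ideal $\cI_{jk}$ is spanned by the monomials that contain a moment of depth $k$. The value $P(K)$ of $P\in\cA_{jk}$ at a node $K$ of depth $k$ is found by evaluating each moment at the node of its own depth on the path from the root to $K$.
\end{notation}

Every monomial in $\cI_{j,k+1}$ has the form $\nu\mu$, where $\nu$ involves depths up to $k$ and $\mu$ is a non-constant monomial of depth $k+1$. The rule $S_k(\nu\mu)=\nu S_k[\mu]$ defines an $\cR$-linear map $S_k:\cI_{j,k+1}\to\cI_{jk}$. It preserves degrees, and
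\begin{equation}\label{eq:sum}
(S_kP)(K)=\sum_{K'\text{ child of }K}P(K').
\end{equation}

The size of these rings does not depend on the number of nodes. Write out a monomial of degree $e$ as a string of $e$ variables with brackets. No bracket is empty. The string is therefore determined if we give, for each variable, its index, its depth, the number of brackets opened just before it and the number closed just after it. Hence there are at most
\begin{equation}\label{eq:M}
M=2\bigl(D(H+1)^3\bigr)^p
\end{equation}
monomials of degree at most $p$.

\begin{lemma}\label{lem:lazy}
\textbf{Postponed evolution.} Let the variables at every node $K$ of depth $k$ obey
\begin{equation}\label{eq:field}
\dot x_K^\alpha=X_k^\alpha(K),\qquad X_k^\alpha=\zeta_k^\alpha x_k^\alpha+(\text{terms of degree}\ge2)\in\cI_{0k},
\end{equation}
where the $X_k^\alpha$ have complex coefficients. There is a data structure, built in $M^{O(1)}$ operations per node, that performs each of the following tasks exactly in $M^{O(1)}$ operations:
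\begin{itemize}
\item[i)] advance all variables by an arbitrary time;
\item[ii)] read or overwrite the variables on a path that starts at the root;
\item[iii)] attach a new chain of nodes with given variables, within the bounds on the depth and on the number of children.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Transformations.} A \emph{transformation of depth $j$} is a family $\theta=(\theta_k^\alpha)_{k\ge j}$ with $\theta_k^\alpha\in\cI_{jk}$. To apply it at a node $K$ of depth $j$ means to replace $x_B^\alpha$ by $\theta_k^\alpha(B)$, simultaneously for all nodes $B$ in the subtree of $K$, where $k$ is the depth of $B$. The new values are again in $\lambda\cR$.

Define an $\cR$-algebra endomorphism $\theta^*$ of $\cA_{jH}$, by induction from depth $H$ towards the root, through
\[
\theta^*x_k^\alpha=\theta_k^\alpha,\qquad\theta^*S_k[\mu]=S_k(\theta^*\mu).
\]
It sends each moment of depth $k$ into $\cI_{jk}$. It never lowers the degree, and so it is compatible with the truncation. By \eqref{eq:sum} and the same induction, the value of any $P$ after $\theta$ is applied equals the value of $\theta^*P$ before. In particular, applying $\theta$ and then $\hat\theta$ is the same as applying the single transformation $(\theta^*\hat\theta_k^\alpha)$. Both $\theta^*$ and this composition can be computed in $M^{O(1)}$ operations.

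\emph{The flow is a transformation.} Define a derivation $\cD$ of $\cA_{0H}$ by $\cD x_k^\alpha=X_k^\alpha$ and $\cD S_k[\mu]=S_k(\cD\mu)$. It maps each $\cI_{0k}$ into itself. Along any solution of \eqref{eq:field} we have $\frac{\mathrm{d}}{\mathrm{d}t}P(K)=(\cD P)(K)$ for $P\in\cI_{0k}$, which is a finite linear system for the values of the monomials at $K$. Advancing by a time $t$ therefore amounts to applying $(e^{t\cD}x_k^\alpha)$ at the root. Now $\cD$ sends a monomial to a multiple of itself plus terms of higher degree. Its matrix is thus triangular, and its eigenvalues are known. Hence $e^{t\cD}$ can be computed in $M^{O(1)}$ operations, by Hermite interpolation of the exponential at these eigenvalues.

\emph{The data structure.} A node $K$ of depth $j$ stores a table with one entry for each moment of depth $j$ and degree at most $p$. If $j<H$ it also stores a \emph{pending} transformation $\theta_K$ of depth $j+1$. We define the \emph{local state} of $K$, an assignment of variables to its subtree, recursively. The variables of $K$ itself are those in its table. On the subtree of a child $K'$, take the local state of $K'$ and apply $\theta_K$ at $K'$. We maintain two invariants: the table of each node lists the values of its moments in its local state, and the local state of the root is the true state. Initially all pending transformations are the identity, and the tables are filled from the leaves to the root.

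A transformation $\theta$ of depth $j$ can be applied to the local state of $K$ by changing the data at $K$ alone. For each moment $\omega$ of depth $j$, the polynomial $\theta^*\omega$ lies in $\cI_{jj}$. Its value, which is the new table entry, is thus determined by the old table. Next, substitute the old table entries for the moments of depth $j$ in all $\theta_k^\alpha$ with $k>j$. This gives a transformation $\theta'$ of depth $j+1$. Applied at each child, $\theta'$ has the same effect on the nodes below $K$ as $\theta$. We therefore replace $\theta_K$ by `$\theta_K$ followed by $\theta'$'.

Task \emph{i)} is this procedure at the root. For tasks \emph{ii)} and \emph{iii)}, walk down the path. At each node $K$, apply $\theta_K$ to the local states of its children and reset $\theta_K$ to the identity. This leaves the local state of $K$ unchanged. At the end of the walk, the tables on the path and those of the children of its nodes hold true values. The variables on the path can now be read or overwritten, or a chain can be attached. Finally, recompute the tables on the path from bottom to top, which restores the invariants. The walk involves $O(H)$ nodes, and $H\le M$.
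\end{proof}

\subsection*{A polynomial system for one time window}
We may assume that $L$ exceeds any fixed constant, by decreasing $\varepsilon$. We set
\begin{equation}\label{eq:par}
r=\lceil\sqrt{L\log_2L}\,\rceil,\quad R=2^r,\quad h=R^{-4},\quad p=2+\lceil2L/r\rceil,\quad\kappa=2^{-2L},\quad\delta=\kappa h,
\end{equation}
and divide $[0,T]$ into windows of length $h$, the last one possibly shorter.

Active compartments are always \emph{awake}. A synaptic compartment starts asleep and wakes at any event that concerns it. It falls asleep at the end of a window if its last event is more than $2L\tau$ in the past. While it sleeps, its current is set to zero and $y_i$ is frozen. We apply lemma \ref{lem:lazy} to the part of the hierarchy formed by the root and the paths to the awake leaves.

Consider a window that starts at $t_0$, with known values $U_{Kl}(t_0)$. These determine $V_i(t_0)$ through \eqref{eq:modes}. An awake compartment has a \emph{centre} $o_i=(V_i(t_0),\hat y_i)$. Here $\hat y_i$ is the computed value of $y_i$ just after its latest event in this window, or $y_i(t_0)$ if there has been none.

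The variables are the following. A cluster $K$ carries $u_{Kl}$, with initial values $\lambda U_{Kl}(t_0)$. A leaf $i$ carries a vector $\eta_i$ of $q$ variables, initially zero, and the constant variables
\begin{equation}\label{eq:const}
\lambda,\qquad\lambda^2V_i(t_0),\qquad\lambda a_{Kli},\qquad\lambda b_{Kli},\qquad\lambda\,\partial^\beta\Phi_i(o_i)/\beta!\quad(|\beta|\le p).
\end{equation}
In this list $K$ runs over the ancestors of $i$, indexed by their depth. For auxiliary nodes we put $a=b=u=0$. With $\xi_i=(w_i,\eta_i)$, the equations are
\begin{equation}\label{eq:formal}
\begin{aligned}
w_i&=\sum_{K\ni i}\sum_l(\lambda a_{Kli})\,u_{Kl}-\lambda^2V_i(t_0),\\
\dot u_{Kl}&=z_lu_{Kl}+\sum_{i\in K\text{ awake}}(\lambda b_{Kli})\cdot\lambda I_i(o_i+\xi_i),\\
\dot\eta_i&=\lambda\cdot\lambda F_i(o_i+\xi_i).
\end{aligned}
\end{equation}
For the numerical value $\lambda=1$ this is the model itself, with $\tilde g$ in place of $g$ and without the sleeping compartments.

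Over $\cR$, the expression $\lambda\Phi_i(o_i+\xi_i)$ is a polynomial in $\xi_i$ and in the last group of variables in \eqref{eq:const}. Everything that distinguishes one compartment from another has been stored in its variables. The components of $\lambda\Phi_i(o_i+\xi_i)$ are therefore the values of \emph{the same} elements of $\cI_{0H}$ at every leaf. At a cluster of depth $k$, the sum over the awake compartments is $S_kS_{k+1}\cdots S_{H-1}$. Apart from $z_lu_{Kl}$, all terms of $\dot u_{Kl}$ and $\dot\eta_i$ have degree at least $2$. Thus \eqref{eq:formal} has the form \eqref{eq:field}, with $D=L^{O(1)}$ after padding with zero variables.

\begin{notation}
For a power series $f$ in $\lambda$, $\langle f\rangle$ denotes the sum of its coefficients of orders $0,\dots,p$.
\end{notation}

The computed trajectory is defined by $U_{Kl}=\langle u_{Kl}\rangle$, by $y_i=\hat y_i+\langle\eta_i\rangle$ for awake $i$, and by the first formula in \eqref{eq:modes}. A cluster without awake compartments obeys $\dot U_{Kl}=z_lU_{Kl}$. For such a cluster it suffices to store the last computed value together with its time.

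\subsection*{Implementation}
The initialization builds the hierarchy and the numbers of lemma \ref{lem:green}, and sets all $U_{Kl}$ to zero. Each window is then treated as follows.
\begin{enumerate}
\item Build the data structure of lemma \ref{lem:lazy} for the awake compartments.
\item At an event $(t,i)$, advance to time $t$. If $i$ is asleep, attach the missing part of its path. The new clusters receive $u_{Kl}=\lambda e^{z_l(t-t_0)}U_{Kl}(t_0)$, and the new leaf receives $\eta_i=0$ and the variables \eqref{eq:const}.
\item Read the path to $i$, and report $V_i(t)$ and $y_i(t)$. Set $\hat y_i=y_i(t)+\Delta$ and $\eta_i=0$, and store the Taylor coefficients at the new centre. Return to step 2 for the next event.
\item When the next event lies beyond the window, advance to its end. Read the paths of all awake compartments, store their $U_{Kl}$ and $y_i$, and update the list of awake compartments.
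\end{enumerate}
The algorithm halts if a centre falls outside $\Omega$. Since $\Omega$ is a box, this cannot happen before the computed trajectory leaves $\Omega$.

\section{Validation}\label{sec:val}
We now prove the accuracy claim of theorem \ref{thm:main}. All times below precede the first exit of the computed trajectory from $\Omega$.

Put $J_i=\langle\lambda^2I_i(o_i+\xi_i)\rangle$ while $i$ is awake, and $J_i=0$ otherwise. Since $\langle\cdot\rangle$ is linear, the computed $U_{Kl}$ satisfy \eqref{eq:modes} exactly, and so $V=\tilde g*J$. We show by induction over the windows that $J$ and $y$ are real, that $\|J\|\le2$, and that for awake compartments
\begin{equation}\label{eq:res}
|J_i-I_i(V_i,y_i)|\le3\kappa,\qquad\|\dot y_i-F_i(V_i,y_i)\|\le3\kappa .
\end{equation}

\paragraph{The effect of earlier windows.}
For $t$ in the window that starts at $t_0$, let
\[
d(t)=\int_0^{t_0}\bigl(\tilde g(t-s)-\tilde g(t_0-s)\bigr)J(s)\dd s .
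\]
By lemma \ref{lem:slow}, $\|g(s+t-t_0)-g(s)\|\le\min(2,2Lh/s)$. With $T\delta\le h$ this gives
\begin{equation}\label{eq:drift}
\|d(t)\|\le4T\delta+4h+4Lh\ln(T/h)=O(L^2h).
\end{equation}

\paragraph{Analyticity in $\lambda$.}
Fix the events and the centres at the values they take in the actual run, and let $\lambda$ be a complex number with $|\lambda|<R$. Eliminating $u$ from \eqref{eq:formal} leaves, for the awake compartments,
\begin{equation}\label{eq:volterra}
\begin{aligned}
w_i(t)&=\lambda^2d_i(t)+\lambda^3\int_{t_0}^t\ \sum_{j\text{ awake at }s}\tilde g_{ij}(t-s)\,I_j\bigl(o_j(s)+\xi_j(s)\bigr)\dd s,\\
\eta_i(t)&=\lambda^2\int_{t_i}^tF_i\bigl(o_i(s)+\xi_i(s)\bigr)\dd s,
\end{aligned}
\end{equation}
where $t_i$ is the later of $t_0$ and the last event at $i$ up to time $t$.

Consider the right hand side as a map on the piecewise continuous functions with $\sup_t\|\xi(t)\|\le1/2$. On this ball $\Phi_i(o_i+\cdot)$ is bounded by $1$, and by Cauchy's estimate it is Lipschitz with constant $2$. Moreover $\|\tilde g\|\le2$. By \eqref{eq:drift}, the image of the ball has norm at most
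\[
O(R^2L^2h)+2R^3h=O(L^2R^{-2})+2R^{-1}\le1/4,
\]
and the map is a contraction with constant $4R^3h=4/R$. Neither bound depends on the number of compartments or events.

The Picard iterates are analytic in $\lambda$ and converge uniformly. Hence \eqref{eq:volterra} has a solution $\xi(t;\lambda)$ that is analytic for $|\lambda|<R$, vanishes at $\lambda=0$, and satisfies $\|\xi\|\le1/4$. Its Taylor expansion, with that of the associated $u$, solves \eqref{eq:formal} over $\cR$ with the same initial values and resets as the algorithm. By lemma \ref{lem:lazy}, it is exactly what the algorithm computes. As long as the centres are real, $\xi$ is real for real $\lambda$. By induction over the events, $J$, $y$ and all centres are therefore real.

\paragraph{The truncation error.}
If $f$ is analytic and $|f|\le1$ for $|\lambda|<R$, its coefficient of order $k$ is at most $R^{-k}$ in modulus. By \eqref{eq:par},
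\[
|\langle\lambda^2f\rangle-f(1)|\le\sum_{k\ge p-1}R^{-k}\le2R^{-(p-1)}\le\kappa .
\]
We apply this to the components of $\Phi_i(o_i+\xi_i(t;\lambda))$. Writing $(V_i^1,y_i^1)=o_i+\xi_i(t;1)$, we obtain
\[
|J_i-I_i(V_i^1,y_i^1)|\le\kappa,\qquad\|\dot y_i-F_i(V_i^1,y_i^1)\|\le\kappa .
\]
In particular $\|J\|\le2$. Integrating these bounds and comparing with \eqref{eq:volterra} at $\lambda=1$ gives $|V_i-V_i^1|\le2h\kappa\le\kappa$ and $\|y_i-y_i^1\|\le h\kappa$. Both states lie within $1/2$ of $o_i$, where the Lipschitz constant is $2$. This proves \eqref{eq:res} and completes the induction.

\paragraph{Sleeping compartments.}
For a synaptic compartment, definition \ref{def:syn} and $|F_i|\le\sqrt q$ imply that $|y|\le\sqrt q\,\tau$ on $\Omega$. While the compartment is awake and receives no event, \eqref{eq:res} gives $\frac{\mathrm{d}}{\mathrm{d}t}|y_i|\le-|y_i|/\tau+3\sqrt q\,\kappa$ almost everywhere. When it falls asleep we therefore have $|y_i|\le\sqrt q\,\tau(e^{-2L}+3\kappa)=O(\kappa)$. Since $\Phi_i(V,0)=0$, it follows that $\|\Phi_i(V_i,y_i)\|=O(\kappa)$ throughout its sleep.

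Thus \eqref{eq:res} holds for all compartments, with $O(\kappa)$ on the right. Finally,
\[
\|V-g*I(V,y)\|\le\|(\tilde g-g)*J\|+\|g*(J-I(V,y))\|\le2T\delta+O(T\kappa).
\]
Since $T\kappa\le2^{-L}\varepsilon$, both residuals are at most $\varepsilon$.

\subsection*{Computational cost}
We have $D,H\le L^{O(1)}$ and $p=O(\sqrt{L/\log L})$. By \eqref{eq:M} and \eqref{eq:par}, both $M$ and $1/h$ are $2^{O(\sqrt{L\log L})}$. The initialization takes $nL^{O(1)}$ operations. Each event takes $M^{O(1)}$ operations, and so does each pair of a window and an awake compartment. There are $\lceil T/h\rceil$ windows, and one event keeps a synaptic compartment awake during $O(L\tau/h)$ of them. The total is
\[
nL^{O(1)}+\bigl(mL+(n_a+1)T\bigr)\,h^{-1}M^{O(1)},
\]
which is bounded by \eqref{eq:cost}. This completes the proof of theorem \ref{thm:main}. \qed

\medskip
The exponent comes from a compromise. Shorter windows allow a lower order $p$, and each unit of $p$ costs a factor $L^{O(1)}$. One might expect a different method to reach a factor $L^{O(1)}$ in total. We show that this would contradict a standard hypothesis.

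The \emph{orthogonal vectors} (OV) problem asks whether two given sets of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$ contain an orthogonal pair with one vector from each set. The OV hypothesis states that for every $\gamma>0$ there is a $c$ for which this cannot be decided in $O(N^{2-\gamma})$ operations. On an ordinary word RAM it follows from the strong exponential time hypothesis \citep{Williams2005,Impagliazzo2001}.

\begin{theorem}\label{thm:lower}
For every $c>0$ there is a $c_0>0$ with the following property. If an algorithm meets the accuracy guarantee of theorem \ref{thm:main} for $T=1$ in $O\bigl((n+m)2^{c_0\sqrt{L\log L}}\bigr)$ operations, then OV in dimension $\lceil c\log N\rceil$ can be decided in $O(N^{3/2})$ operations of the same kind. This holds even if all events are known in advance, $q=1$, and every $\Phi_i(V,y)$ is one of $(0,0)$, $(y/2,0)$ and $(0,e^V/8)$.
\end{theorem}
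\begin{proof}
The proof is given in appendix \S\ref{app:lower}. It applies to the operations counted in this paper as well as to a word RAM.
\end{proof}

\section{Summarizing remarks}
For compartmental trees with analytic kinetics of bounded rate, we have shown that the number of compartments and the number of spikes enter the operation count as a sum, up to a factor $2^{O(\sqrt{L\log L})}$. The proof combines a recursive use of transitivity with a table of moments for each subtree, on which the truncated non-linear flow acts exactly. If the OV hypothesis holds for the operations counted here, the best possible factor is $2^{\Theta(\sqrt{L\log L})}$.

\section{Discussion}
The sparse formalism of \citet{Wybo2015} removes from the simulation the linear stretches between input locations. The present method also removes, for the duration of a window, the non-linear subtrees that receive no spike. Their compartments keep responding to the rest of the cell and keep acting on it, but this is accounted for in the moments, and their individual states are recovered only when needed. Stiffness, which spreads each spike over many compartments, costs little because a separating vertex transmits only $O(L^2)$ exponential modes at the required precision.

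The result is asymptotic. The number of moments in \eqref{eq:M} is very large, we have not implemented the method, and we do not claim that it is faster than existing simulators on present reconstructions. Rounding errors are not analysed. The bounded rate in assumption \textit{(ii)} is a real restriction: a strong synapse on a very small compartment shortens the unit of time and so increases $T$ and $\tau$. Finally, the times of the events are supplied to the algorithm. A network simulator would also have to locate threshold crossings at the soma, a task that theorem \ref{thm:main} does not cover.

Theorem \ref{thm:lower} relies on a highly branched tree with a very wide range of capacitances. Whether a factor $L^{O(1)}$ is attainable for more restricted morphologies remains open.

\appendix
\section{Proof of Lemma \ref{lem:green}}\label{app:green}
\textbf{Sums of exponentials.} The matrix $A$ and its principal submatrices are similar to symmetric matrices. By Gershgorin's theorem their eigenvalues lie in $[0,2\rho]$. For $\mu$ in this interval,
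\[
e^{-t\mu}=\frac1{2\pi\mathrm{i}}\oint\frac{e^{zt}}{z+\mu}\dd z ,
\]
where the contour is the triangle with corners $1/T$ and $1/T+4\rho(-1\pm\mathrm{i})$. Let $\varrho(z)$ be the distance from $z$ to $[-2\rho,0]$. On the contour, $\varrho(z)$ is comparable to $1/T+|z-1/T|$. We can therefore cut the contour, symmetrically under conjugation, into $O(L)$ segments, each of length at most $\varrho/8$, where $\varrho$ is taken at its midpoint.

On the contour we also have $\Re z+\varrho(z)/2\le\Re z+|z|/2\le2/T$. For $0\le t\le T$, the integrand is thus analytic and bounded by $2e^2/\varrho$ on the disc of radius $\varrho/2$ around each midpoint. By Hermite's remainder formula, interpolation at $k$ equidistant points of the segment has error at most $(8/7)(2/7)^k$ times this bound. Integrating the interpolants gives nodes $z_l$ and weights $\omega_l$, closed under conjugation, such that
\[
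\Bigl|e^{-t\mu}-\sum_l\frac{\omega_le^{z_lt}}{z_l+\mu}\Bigr|=O(L2^{-k})\qquad(0\le t\le T,\ 0\le\mu\le2\rho).
\]
The matrix $\tilde g(t)=\sum_l\omega_le^{z_lt}(z_l+A)^{-1}$ is real. By the spectral theorem for $C^{1/2}AC^{-1/2}$, we have $\|\tilde g(t)-g(t)\|=O(\sqrt{n\rho}\,L2^{-k})$. This is at most $\delta$ for some $k=O(L)$.

\medskip\noindent
\textbf{Recursive transitivity.} Fix $z=z_l$. For a set $K$ of compartments, let $A_K$ be the principal submatrix and let $G^K=(z+A_K)^{-1}$, extended by zero outside $K$. This is the GF when all other compartments are clamped. For $s=s(K)$ we have $G^K_{ss}=\det(z+A_{K\setminus s})/\det(z+A_K)\ne0$. The formula for the inverse of a block matrix, together with the absence of edges between $K'$ and $K''$, gives
\[
G^K_{ij}=\frac{G^K_{is}\,G^K_{sj}}{G^K_{ss}}+G^{K'}_{ij}+G^{K''}_{ij}.
\]
When $s$ separates $i$ from $j$, this is the transitivity property. Iterating over the clusters yields \eqref{eq:gtilde}, with $a_{Kli}=G^K_{is}/G^K_{ss}$ and $b_{Klj}=\omega_lG^K_{sj}$.

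One row and one column of $G^K$ are found in $O(|K|)$ operations by elimination from the leaves \citep{Hines1984}. The pivots are ratios of principal minors of $z+A$, and so they do not vanish. The sizes of all clusters add up to at most $nH$, which gives the stated cost. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
The notation of this appendix is independent of \eqref{eq:par}. Let $\mathcal{X}$ and $\mathcal{Y}$ be the two sets of vectors, with $N$ large, and let $\ell=\lceil\log_2N\rceil$. Implied constants may depend on $c$. A quantity is \emph{moderate} if its modulus is at most $2^{O(\ell)}$. We store the vectors of $\mathcal{X}$ in $N$ branches and send those of $\mathcal{Y}$ through their common root, one after another.

\medskip\noindent
\textbf{A polynomial of low degree.} Split the coordinates into $p=O(\ell/\log\ell)$ blocks of at most $\log_2\ell$ coordinates. Let $j=1,\dots,d$ enumerate the pairs of a block and a binary pattern on that block, so that $d\le p\ell\le\ell^2$. For $x\in\mathcal{X}$, let $\mathcal{J}(x)$ be the set of the $p$ pairs that occur in $x$. Put $\beta^b_j=0$ if pattern $j$ is orthogonal, on its block, to the $b$'th vector of $\mathcal{Y}$, and $\beta^b_j=1$ otherwise. The integer $\nu(x,b)=\sum_{j\in\mathcal{J}(x)}\beta_j^b$ lies in $[0,p]$ and vanishes exactly for the orthogonal pairs. Their number is thus
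\[
Z=\sum_{x,b}Q(\nu(x,b)),\qquad Q(v)=\prod_{k=1}^p(1-v/k).
\]
Let $P''=Q$ with $P(0)=P'(0)=0$. Since $(p+2)^p/p!\le e^{p+2}$, the functions $P'$, $Q$ and $Q'$ are bounded by $2^{O(p)}=N^{o(1)}$ on $[-2,p+2]$.

\medskip\noindent
\textbf{The input signal.} Define the moderate rates $\mu_j=N^2(1+1/\ell)^j$, the kernels $\chi_j(t)=\mu_je^{-\mu_jt}$ and the times $t_b=b/(N+1)$. We construct a continuous, piecewise linear function $f$ on $[0,1]$ with $O(N\ell^2)$ corners, vanishing near $0$, such that for $1\le b\le N$ and $1\le j\le d$
\begin{equation}\label{eq:signal}
f(t_b)=0,\qquad|(\chi_j*f)(t_b)-\beta_j^b|\le N^{-5},\qquad|f|,|\dot f|\le B,
\end{equation}
where $B\ge1$ is moderate.

The Cauchy matrix $\mathcal{C}_{jk}=1/(\mu_j+\mu_k)$ has the classical inverse
\[
(\mathcal{C}^{-1})_{jk}=\frac{4\mu_j\mu_k\pi_j\pi_k}{\mu_j+\mu_k},\qquad\pi_j=\prod_{i\ne j}\frac{\mu_j+\mu_i}{\mu_j-\mu_i}.
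\]
With $\vartheta=\frac12\ln(1+1/\ell)$,
\[
\ln|\pi_j|\le2\sum_{i\ge1}\ln\coth(i\vartheta)\le\frac2\vartheta\int_0^\infty\ln\coth v\dd v=O(\ell).
\]
The solution $\alpha^b$ of $\sum_k\mathcal{C}_{jk}\alpha^b_k=\beta_j^b/\mu_j$ is therefore moderate.

For any large constant $C$ there are $O(\ell^2)$ nodes $s_e\in[2^{-C\ell},1/(4N)]$ and moderate weights $\omega_e$ such that
\[
\Bigl|\sum_e\omega_ee^{-\mu s_e}-\frac1\mu\Bigr|\le3\cdot2^{-C\ell}\qquad\text{for all }\mu\ge N^2 .
\]
Indeed, restricting $\int_0^\infty e^{-\mu s}\dd s$ to that interval changes it by at most $2^{-C\ell}+e^{-N/4}$. The integrand is bounded by $1$ for $\Re s>0$. As in appendix \S\ref{app:green}, we may use $O(\ell)$ segments of geometrically growing length with $O(\ell)$ equidistant nodes on each. The weights are moderate because the Lebesgue constant of $k$ equidistant nodes is at most $2^k$.

The numbers $m^b_e=\omega_e\sum_k\alpha_k^be^{-\mu_ks_e}$ are moderate. Since $\alpha^b$ does not depend on $C$, we can choose $C$ so that $|\sum_em_e^b\chi_j(s_e)-\beta^b_j|\le N^{-6}$. We round the $m_e^b$ to rationals of $O(\ell)$ bits, at a further error of $N^{-6}$. Let $f$ be the sum of triangular pulses with areas $m_e^b$, centred at the times $t_b-s_e$. Their common half-width is $2^{-C'\ell}$ with $C'>C$, so that the pulses for $b$ lie strictly between $t_{b-1}$ and $t_b$. As $|\dot\chi_j|\le\mu_d^2$, their width causes an error of at most $N^{-6}$ when $C'$ is large. The pulses before $t_{b-1}$ contribute a moderate multiple of $e^{-N/2}$. This proves \eqref{eq:signal}.

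\medskip\noindent
\textbf{The response of a branch.} Let $\mathcal{H}_xv=\sum_{j\in\mathcal{J}(x)}\chi_j*v$. This operator has norm at most $p$ on $L^\infty[0,1]$ and on $L^1[0,1]$, and at most $p\mu_d$ from $L^1$ to $L^\infty$. Put
\[
\kappa=\frac1{BN^5},\qquad X_x=\kappa^{-1}(1-\kappa\mathcal{H}_x)^{-1}f .
\]
The Neumann series and \eqref{eq:signal} give
\begin{equation}\label{eq:X}
X_x(t_b)=\nu(x,b)+O(p^2N^{-5}),\qquad|X_x|,|\dot X_x|\le2B/\kappa .
\end{equation}
To single out the times $t_b$ we use the probe $\psi(t)=\sum_{b=1}^N\max(0,\delta-|t-t_b|)$, with a very small $\delta$ to be chosen below. Let $W_x=(1-\kappa\mathcal{H}_x)^{-1}\psi$. Since $\psi$ has integral $N\delta^2$ and $\kappa p\le1/2$,
\begin{equation}\label{eq:W}
|W_x-\psi|=\kappa|\mathcal{H}_xW_x|\le\mu_dN\delta^2 .
\end{equation}

\medskip\noindent
\textbf{Recovering the count.} Let $\sigma=\kappa/(2BN^4)$, and expand
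\[
E(v)=P\Bigl(\frac{e^{\sigma v}-1}{\sigma}\Bigr)=\sum_{k=0}^{p+2}E_ke^{k\sigma v}.
\]
As $1/\sigma$ is moderate, $|E_k|\le2^{O(p\ell)}$. Hence the first four derivatives of $E$ are bounded by $2^{O(p\ell)}$ for $|v|\le2B/\kappa+1$. On $[-1,p+1]$ the chain rule gives $|E''-Q|\le N^{-4+o(1)}$. With \eqref{eq:X} it follows that $\sum_{x,b}E''(X_x(t_b))=Z+o(1)$.

By Taylor's formula, $E(X+W)+E(X-W)-2E(X)$ differs from $E''(X)W^2$ by at most $2^{O(p\ell)}W^4$. By \eqref{eq:W}, the integrals of $W_x^4$ and of $|W_x^2-\psi^2|$ are moderate multiples of $\delta^4$. On the $b$'th pulse of the probe, $\psi^2$ has integral $2\delta^3/3$, and $X_x$ differs from $X_x(t_b)$ by a moderate multiple of $\delta$. Therefore
\[
\frac3{2\delta^3}\sum_x\int_0^1\bigl[E(X_x+W_x)+E(X_x-W_x)-2E(X_x)\bigr]\dd t=Z+o(1)+O\bigl(2^{O(p\ell)}\delta\bigr).
\]
We choose $\delta=2^{-O(p\ell)}$ so small that the total error is below $1/4$. The integer $Z$ is then determined by the integrals
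\begin{equation}\label{eq:integrals}
\int_0^1e^{k\sigma(X_x+\iota W_x)}\dd t,\qquad x\in\mathcal{X},\quad0\le k\le p+2,\quad\iota\in\{-1,0,1\},
\end{equation}
if these are known to a suitable accuracy $2^{-O(p\ell)}$.

\medskip\noindent
\textbf{The neuron.} One simulation for each pair $(k,\iota)$ provides these integrals for all $x$. Let $\Lambda\ge1$ and $\Omega=[-1,1]^2$. The tree has no leak, all initial values are zero, and it consists of:
\begin{itemize}
\item a root with capacitance $N\Lambda^2$ and $\Phi=(y/2,0)$;
\item for each $x$, a sensor with capacitance $1$ and $\Phi=(0,e^V/8)$, joined to the root by the conductance $\Lambda(1-\kappa p)$;
\item for each $x$ and $j\in\mathcal{J}(x)$, a compartment with capacitance $\Lambda\kappa/\mu_j$ and $\Phi=0$, joined to that sensor by the conductance $\Lambda\kappa$.
\end{itemize}
These mechanisms satisfy \textit{(ii)}. The function $u=k\sigma(f/\kappa+\iota\psi)/(1-\kappa p)$ is piecewise linear with $|\dot u|\le1/4$. Events at its corners keep the variable $y$ of the root equal to $2\dot u$. With $N$ further events we read the sensors at time $1$. In total $n=1+N(p+1)$ and $m=O(N\ell^2)$.

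Since $\|g\|\le1$, all voltages are at most $1/4$ in modulus, and the exact solution stays in $[-1/2,1/2]^2$. Furthermore $\|\dot V\|\le m$, because $\dot V$ is the sum of the responses $g$ to the jumps of the input current. The root voltage $V_0$ satisfies $|\dot V_0-\dot u|\le1/\Lambda$, and thus $|V_0-u|\le1/\Lambda$. If $v_x$ is the voltage of a sensor, its side compartments have the voltages $\chi_j*v_x$, so that
\[
(1-\kappa\mathcal{H}_x)v_x=(1-\kappa p)V_0-\dot v_x/\Lambda .
\]
It follows that $v_x=k\sigma(X_x+\iota W_x)+O(m/\Lambda)$. The value $8y_x(1)=\int_0^1e^{v_x}\dd t$ therefore equals \eqref{eq:integrals} up to $O(m/\Lambda)$. By \eqref{eq:gronwall}, a simulation with a small residual $\varepsilon$ stays in $\Omega$ and reports $y_x(1)$ with error at most $e^2\varepsilon$.

It suffices to take $\Lambda$ and $1/\varepsilon$ of size $2^{O(p\ell)}$, and then $\rho=2^{O(p\ell)}$ as well. Consequently $L=O(\ell^2/\log\ell)$, and $\sqrt{L\log L}\le C_1\ell$ for a constant $C_1$ that depends only on $c$. With $c_0=1/(3C_1)$, the $3(p+3)$ simulations take $N^{4/3+o(1)}$ operations. Their input data can be chosen as rationals of $\ell^{O(1)}$ bits. Preparing these data and combining the outputs takes $N\ell^{O(1)}$ operations. \qed

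\end{document}
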